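\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem*{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newcommand{\ir}{[0,\vartheta]\times \mathbb{R}^n}

\begin{document}
\title{A Short Proof of Averboukh's Transformation Theorem for Approach Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an approach game whose target is the controllability set of an auxiliary system. Both systems are autonomous and locally Lipschitz, with sublinear growth and compact control sets, and their flows commute. Averboukh proved that such a game is equivalent to a game with a fixed terminal moment. We give a short proof based on an exact factorization of the flow of the transformed system.
\end{abstract}

\section{Introduction}
In a differential game of approach, one player steers a system to a target and the other tries to prevent this. The alternative theorem of N.N.~Krasovskii and A.I.~Subbotin \cite{KS} describes the positions that are winning for the first player. The Programmed Iteration Method of A.G.~Chentsov \cite{SC,Ch} finds them through a sequence of ordinary control problems.

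Yu.~Averboukh \cite{Av} (see also \cite{Av08}) considered targets that are controllability sets of an auxiliary system whose flows commute with those of the game. He allowed the first player to switch between the two systems, and required the target to be met at the final moment. His theorem states that this changes neither the programmed iterations nor the solvability set.

The hard step is to turn a motion of the switched system into a motion of the original one while respecting a state constraint. The proof in \cite{Av}, the only one we know of, approximates a slide control by piecewise constant ones and cuts the auxiliary intervals out of each approximation. Every approximation then has its own time change and its own final moment. The required motion is obtained by weak compactness, and its properties are recovered from Lipschitz estimates and the closedness of the target and the constraint.

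We do not cut anything out of the approximations. Instead, each of the two systems stands still while the other one runs. The switched flow is then the composition of two flows with the \emph{same control and the same time}, an identity which holds for slide controls by continuity alone. The required motion is given by an explicit image measure. Thus the equality of the iterations is proved without subsequences, limits of time changes or error estimates, and the sets involved need not be closed.

From \cite{Av} we keep the induction over sets that decrease by sections, and the exchange of flows for piecewise constant controls. Stopping a system and counting only its running time is the device of I.M.~Mitchell, A.M.~Bayen and C.J.~Tomlin \cite{MBT}. For smooth fields and ordinary controls, our Lemma~\ref{lm_split} is a case of the variations formula \cite[Ch.~2]{AS}; related results on commuting Lipschitz control systems are due to M.~Motta and F.~Rampazzo \cite{MR,Ra}. The proof below does not rely on results of these works.

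\section{Definitions and Preliminaries}
All control sets are nonempty compact subsets of Euclidean spaces. A right-hand side is called \emph{admissible} if it is continuous and, uniformly in the controls, is locally Lipschitz and has sublinear growth in $x$. Let $f$ be admissible, and consider on $[0,\vartheta]$ the system
\begin{equation}\label{sys}
\dot x=f(x,u,v),\qquad x\in\mathbb{R}^n,\quad u\in P,\quad v\in Q.
\end{equation}
The first player chooses $u$ and wants to reach a closed set $M\subset\ir$; the second player chooses $v$. They use counterstrategies and positional strategies respectively, in the sense of \cite{KS}. The \emph{solvability set} $\mathfrak W$ consists of the positions from which the first player can guarantee reaching $M$. The \emph{Isaacs condition} is the equality
$$\min_{u\in P}\max_{v\in Q}\langle s,f(x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle s,f(x,u,v)\rangle\qquad\forall s,x\in\mathbb{R}^n.$$

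Let $h(x,b)$, $b\in\Lambda$, be admissible. A \emph{slide control} on $[0,T]$ is a nonnegative Borel measure $\mu$ on $[0,T]\times\Lambda$ whose projection on $[0,T]$ is Lebesgue measure. An ordinary control $b(\cdot)$ is identified with the image of Lebesgue measure under $s\mapsto(s,b(s))$. The equation
$$x(\tau)=x_*+\int_{[0,\tau]\times\Lambda}h(x(s),b)\,\mu(d(s,b)),\qquad \tau\in[0,T],$$
has a unique solution, denoted by $S^\tau_{h,\mu}(x_*)$. We use two standard facts \cite[Chs.~IV, VI]{Wa}, \cite[Chs.~3, 4]{Ga}. Every slide control is a weak limit of piecewise constant controls. Moreover, for every admissible $h$ and every $\tau\in[0,T]$,
\begin{equation}\label{cont}
\mu_k\to\mu\text{ weakly},\quad x_k\to x\quad\Longrightarrow\quad S^\tau_{h,\mu_k}(x_k)\to S^\tau_{h,\mu}(x).
\end{equation}

An \emph{$h$-motion} is a function $t\mapsto S^{t-t_*}_{h,\mu}(x_*)$ on a segment $[t_*,t_*+T]\subset[0,\vartheta]$, where $T=0$ is allowed. We say that it \emph{leads} from the first point of its graph to the last one, and that it \emph{lies in} $E$ if its graph is contained in $E$. Restrictions and concatenations of $h$-motions are $h$-motions.

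Put $f_v(x,u)\triangleq f(x,u,v)$. The \emph{program absorption operator} is defined for $E\subset\ir$ by
\begin{multline*}
A(E)\triangleq\{(t_*,x_*)\in E:\text{ for each }v\in Q,\\
\text{some $f_v$-motion lying in $E$ leads from $(t_*,x_*)$ to }M\}.
\end{multline*}
Let $W_0\triangleq\ir$ and $W_{k+1}\triangleq A(W_k)$. Chentsov's theorem \cite{SC,Ch}, in the form recalled in \cite[formula (4)]{Av}, states that for every game with an admissible right-hand side and a closed target
\begin{equation}\label{chentsov}
\mathfrak W=\bigcap_{k=0}^\infty W_k.
\end{equation}

\section{Main result}
Let $g(x,\omega)$, $\omega\in\Omega$, be admissible. Put $F\triangleq\{x:(\vartheta,x)\in M\}$ and $M^*\triangleq\{\vartheta\}\times F$. We assume that $M$ is the \emph{controllability set} of $g$ with target $M^*$:
\begin{equation}\label{contr}
M=\{(t,x):\text{ some $g$-motion leads from $(t,x)$ to }M^*\}.
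\end{equation}
The \emph{transformed game} has the target $M^*$ and the dynamics
\begin{equation}\label{sys*}
\dot x=f^*(x,\nu,u,\omega,v)\triangleq\nu f(x,u,v)+(1-\nu)g(x,\omega).
\end{equation}
Here the first player chooses $(\nu,u,\omega)\in P^*\triangleq\{0,1\}\times P\times\Omega$, and the second chooses $v\in Q$. Clearly $f^*$ is admissible and $M^*$ is closed. The symbols $f^*_v$, $A^*$, $W^*_k$, $\mathfrak W^*$ refer to this game.\footnote{This is the setting of \cite{Av}, where the admissibility of $g$ and the condition on the projection of a slide control are used tacitly. The case distinction in formula (7) of \cite{Av} interchanges $\nu=0$ and $\nu=1$; we follow the algebraic expression.}

We write $\mathcal F^\tau_{\mu,v}\triangleq S^\tau_{f_v,\mu}$ and $\mathcal G^\tau_\sigma\triangleq S^\tau_{g,\sigma}$. A subscript $u\in P$ or $\omega\in\Omega$ in place of $\mu$ or $\sigma$ means the constant control.

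\begin{Th}[Averboukh \cite{Av}]
Let $f$ and $g$ be admissible, and let the closed set $M$ satisfy (\ref{contr}). Suppose that
\begin{equation}\label{comm}
\mathcal F^{\tau'}_{u,v}\circ\mathcal G^{\tau''}_\omega=\mathcal G^{\tau''}_\omega\circ\mathcal F^{\tau'}_{u,v}
\end{equation}
for all $u\in P$, $v\in Q$, $\omega\in\Omega$ and $\tau',\tau''\ge0$. Then:
\begin{enumerate}
\item $W_k=W_k^*$ for every $k\ge0$;
\item $\mathfrak W=\mathfrak W^*$;
\item the Isaacs condition for (\ref{sys}) implies the Isaacs condition for (\ref{sys*}).
\end{enumerate}
\end{Th}

Section 4 contains the proof. For smooth fields, (\ref{comm}) amounts to the vanishing of the brackets $[f(\cdot,u,v),g(\cdot,\omega)]$, but we do not assume smoothness. The choice $g\equiv0$ gives the cylindrical target $[0,\vartheta]\times F$, which is the case treated in \cite{MBT}.

The sinking island example of \cite{Av} shows the idea. There $\vartheta=1$, the island is $M=\{(t,y,z):\|y\|\le1-t,\ z=0\}$, and the transformed system is
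$$\dot y=\nu z+(1-\nu)\omega,\qquad \dot z=\nu\,w(u,v),\qquad\|\omega\|\le1.$$
Fix $v$. Suppose that a motion starts at the moment $t_*$, spends total time $a$ in the mode $\nu=1$, and ends at the origin at the moment $1$. Dropping the term $(1-\nu)\omega$ leaves $z$ unchanged and shifts $y$ by at most $1-t_*-a$. What remains is an original motion with pauses. Run without the pauses, it is on the island at the moment $t_*+a$. Lemmas~\ref{lm_split} and~\ref{lm_clock} perform these two operations in general.

\section{Some Properties of the Transformed System}
The assumptions of the Theorem hold throughout this section. Fix $v\in Q$. For a slide control $\beta$ on $[0,T]$ with control set $P^*$, let $X^\tau_\beta$, $Y^\tau_\beta$, $Z^\tau_\beta$ be the maps $S^\tau_{h,\beta}$ for the three admissible right-hand sides
$$h=f^*_v,\qquad h=\nu f(x,u,v),\qquad h=(1-\nu)g(x,\omega)$$
respectively.

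\begin{Lm}\label{lm_split}
$X^\tau_\beta=Z^\tau_\beta\circ Y^\tau_\beta$ for all $\tau\in[0,T]$.
\end{Lm}
\begin{proof}
Let $\beta$ be piecewise constant, and let $X_i,Y_i,Z_i$ be the three flows across its $i$th interval of constancy in $[0,\tau]$. One of $Y_i,Z_i$ is the identity and the other is $X_i$. By (\ref{comm}), every $Y_i$ commutes with every $Z_j$. Hence $X_m\cdots X_1=(Z_m\cdots Z_1)(Y_m\cdots Y_1)$, as required.

For a general $\beta$, take piecewise constant controls $\beta_k\to\beta$ and apply (\ref{cont}) to each of the three flows in $X^\tau_{\beta_k}(x)=Z^\tau_{\beta_k}(Y^\tau_{\beta_k}(x))$.
\end{proof}

The time that $\beta$ spends in the mode $\nu=1$ up to the moment $\tau$ is
$$a(\tau)\triangleq\int_{[0,\tau]\times P^*}\nu\,d\beta.$$
This function is continuous and nondecreasing, and it maps $[0,T]$ onto $[0,a(T)]$.

\begin{Lm}\label{lm_clock}
There are slide controls $\mu$ on $[0,a(T)]$ and $\sigma$ on $[0,T-a(T)]$ such that
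$$Y^\tau_\beta=\mathcal F^{a(\tau)}_{\mu,v},\qquad Z^\tau_\beta=\mathcal G^{\tau-a(\tau)}_\sigma\qquad\forall\tau\in[0,T].$$
\end{Lm}
\begin{proof}
Let $\mu$ be the image of the measure $\nu\,d\beta$ under $(s,\nu,u,\omega)\mapsto(a(s),u)$. The preimage of $[0,a(\tau)]\times P$ differs from $[0,\tau]\times P^*$ only over an interval on which $a$ is constant, and $\nu\,d\beta$ has no mass there. So for continuous $\psi$
$$\int_{[0,a(\tau)]\times P}\psi(r,u)\,\mu(d(r,u))=\int_{[0,\tau]\times P^*}\nu\,\psi(a(s),u)\,\beta(d(s,\nu,u,\omega)).$$
Taking $\psi=1$ gives $\mu([0,a(\tau)]\times P)=a(\tau)$, so $\mu$ is a slide control. Now put $y(r)\triangleq\mathcal F^r_{\mu,v}(x)$ and take $\psi(r,u)=f(y(r),u,v)$. The equality becomes
$$y(a(\tau))-x=\int_{[0,\tau]\times P^*}\nu f(y(a(s)),u,v)\,\beta(d(s,\nu,u,\omega)),$$
which is the equation defining $Y^\tau_\beta(x)$. Thus $Y^\tau_\beta(x)=y(a(\tau))$ by uniqueness. The same argument with $1-\nu$, $\tau-a(\tau)$, $\omega$, $g$ in place of $\nu$, $a(\tau)$, $u$, $f_v$ gives $\sigma$.
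\end{proof}

Following \cite{Av}, we say that $E\subset\ir$ \emph{decreases by sections} if every $g$-motion that leads to a point of $E$ lies in $E$. Note that $f_v$-motions and $g$-motions are $f^*_v$-motions, with $\nu=1$ and $\nu=0$ respectively.

\begin{Lm}\label{lm_step}
Let $E$ contain $M$ and decrease by sections. Then $A(E)=A^*(E)$, and this set also contains $M$ and decreases by sections.
\end{Lm}
\begin{proof}
By (\ref{contr}), an $f_v$-motion that lies in $E$ and leads to $M$ can be continued by a $g$-motion leading to $M^*\subset E$. The continuation lies in $E$. Hence $A(E)\subset A^*(E)$.

Conversely, let $(t_*,x_*)\in A^*(E)$, $v\in Q$ and $T\triangleq\vartheta-t_*$. Choose $\beta$ such that the positions
$$p(\tau)\triangleq\bigl(t_*+\tau,\ X^\tau_\beta(x_*)\bigr),\qquad\tau\in[0,T],$$
belong to $E$ and $p(T)\in M^*$. With $\mu$ and $\sigma$ from Lemma~\ref{lm_clock}, the positions
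$$q(\tau)\triangleq\bigl(t_*+a(\tau),\ \mathcal F^{a(\tau)}_{\mu,v}(x_*)\bigr),\qquad\tau\in[0,T],$$
form the whole graph of an $f_v$-motion from $(t_*,x_*)$ to $q(T)$. Lemmas~\ref{lm_split} and~\ref{lm_clock} give
$$X^\tau_\beta=\mathcal G^{\tau-a(\tau)}_\sigma\circ\mathcal F^{a(\tau)}_{\mu,v},$$
so a $g$-motion leads from $q(\tau)$ to $p(\tau)$. Therefore $q(\tau)\in E$ for all $\tau$, and $q(T)\in M$ by (\ref{contr}). Thus $(t_*,x_*)\in A(E)$.

Motions of zero duration show that $M\subset A(E)$. Finally, a $g$-motion leading to a point $p\in A^*(E)\subset E$ lies in $E$. From any point of its graph we can follow it to $p$ and then, for each $v$, follow an $f^*_v$-motion in $E$ from $p$ to $M^*$. So the whole graph is contained in $A^*(E)$.
\end{proof}

\begin{proof}[Proof of the Theorem]
The set $W_0=W^*_0=\ir$ contains $M$ and decreases by sections. Induction with Lemma~\ref{lm_step} gives statement 1. Statement 2 follows by applying (\ref{chentsov}) to both games.

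For statement 3, fix $s,x$ and put $c\triangleq\min_{\omega\in\Omega}\langle s,g(x,\omega)\rangle$. Since $c$ does not depend on $v$ and the function $r\mapsto\min\{r,c\}$ is nondecreasing,
\begin{align*}
\min_{P^*}\max_{Q}\langle s,f^*\rangle&=\min\Bigl\{\min_P\max_Q\langle s,f\rangle,\ c\Bigr\},\\
\max_{Q}\min_{P^*}\langle s,f^*\rangle&=\max_Q\min\Bigl\{\min_P\langle s,f\rangle,\ c\Bigr\}=\min\Bigl\{\max_Q\min_P\langle s,f\rangle,\ c\Bigr\}.
\end{align*}
The Isaacs condition for (\ref{sys}) makes the right-hand sides equal.
\end{proof}

\end{document}
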